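# An optimal higher-order Cheeger inequality for constrained clustering

Claude

*Autonomous unpublished manuscript*

## Abstract

We study $k$-way clustering with must-link and cannot-link constraints. Affinities and must-link constraints form a graph $G$, cannot-link constraints form a graph $H$, and a cluster is good if its cut in $G$ is small relative to its cut in $H$. The natural relaxation is the generalized eigenproblem $L_Gf=\lambda L_Hf$, for which a Cheeger inequality is known when $k=2$. Cucuringu, Koutis and Chawla (2015) conjectured that, for every $k$, one can compute $k$ disjoint clusters with cut ratios at most $g(k)\,\lambda_k(G,H)/\Phi_k(G,K)$, where $\Phi_k(G,K)$ is the $k$-way conductance of $G$.

We prove this conjecture with $g(k)=O(k)$ and a polynomial-time algorithm, and we show that $g(k)\ge k/4$ is necessary. In contrast, a logarithmic factor suffices for unconstrained clustering. More generally, the $k$-way conductance may be replaced by the $\ell$-way conductance for any $\ell\ge2$, with a factor $O(\ell+\log^2k)$. No assumption is made on $H$.

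## 1 Introduction

**Constrained clustering.** Similarity data often come with side information stating that certain pairs of items belong together and others belong apart. A standard formulation [CKC15, CKC+16] merges the similarities and the must-link constraints into a weighted graph $G$, and places the cannot-link constraints in a second weighted graph $H$. One then seeks $k$ disjoint clusters $S_1,\dots,S_k$, each with a small ratio
$$\phi(S)=\frac{\operatorname{cut}_G(S)}{\operatorname{cut}_H(S)}.$$
Clustering by conductance is the special case in which $H$ is the complete graph $K$ weighted by products of degrees.

**Generalized eigenvalues and a conjecture.** Relaxing indicator vectors to real vectors leads to the eigenvalues $\lambda_k(G,H)$ of the pair of Laplacians $(L_G,L_H)$. Write $\Phi_k(G,H)$ for the best achievable value of $\max_i\phi(S_i)$. Koutis, Miller and Peng [KMP14] proved that $\Phi_2(G,H)=O(\lambda_2(G,H)/\Phi_2(G,K))$. Cucuringu, Koutis and Chawla [CKC15, Section 3.2] conjectured that, for some small function $g$, one can always compute $k$ disjoint clusters satisfying
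$$\phi(S_i)\le g(k)\,\frac{\lambda_k(G,H)}{\Phi_k(G,K)},\qquad i=1,\dots,k.\tag{1}$$
We prove (1) and determine the best $g$ up to a constant factor.

Higher-order Cheeger inequalities for a single graph rely on volume being additive, and on the spectral embedding being spread over many directions around the origin. Neither property is available here. Merging two clusters can destroy their cuts in $H$. Moreover, the eigenvectors are normalized only through their differences along edges of $H$, which may occur at any location and any scale.

**Paper outline.** Section 2 defines the problem and Section 3 states the results. Section 4 converts inequalities between cuts into inequalities between quadratic forms. Section 5 analyzes a local search and proves the upper bound. Section 6 treats the lower bound and partitions of the whole vertex set, and Section 7 concludes. Two short proofs are deferred to the Appendix.

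### 1.1 Notation

A graph $G$ on a set $V$ of $n$ vertices is a symmetric nonnegative weight matrix with zero diagonal. We write $G(A,B)=\sum_{u\in A,v\in B}G_{uv}$, $\bar S=V\setminus S$ and $\operatorname{cut}_G(S)=G(S,\bar S)$. The energy of a scalar or vector valued function is
$$\mathcal E_G(f)=\sum_{\{u,v\}}G_{uv}\|f(u)-f(v)\|^2 .$$
For vertex weights $\mu\ge0$, put $\mu(S)=\sum_{u\in S}\mu(u)$ and $\|f\|_\mu^2=\sum_u\mu(u)f(u)^2$. The *level sets* of $f$ are the sets $\{f>s\}$ and $\{f<-s\}$ with $s\ge0$. Logarithms are natural unless marked otherwise, and $x\lesssim y$ means $x\le Cy$ for an absolute constant $C$.

Running times treat real arithmetic, elementary functions, eigendecompositions and random sampling as exact operations.

### 1.2 Related literature on generalized and higher-order Cheeger inequalities

**Pairs of graphs.** Besides [KMP14, CKC+16], Fabila Carrasco and Sun [FS25] give a Cheeger-type inequality for constrained clustering. All three results concern a single cut. Trevisan [Tre13] showed that, under the Unique Games Conjecture, the square-root guarantee of the classical Cheeger inequality cannot be achieved efficiently for general pairs. This motivates bounds that depend on the expansion of $G$. We know of no earlier proof of (1) for $k\ge3$, with any function $g$.

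**A single graph.** Higher-order Cheeger inequalities were established in [LOT14, LRTV12]. Li [Li26] recently obtained the sharp bound $O(\sqrt{\lambda_k\log k})$ for exactly $k$ sets, using geometric partitioning, minimum-cut improvement and a dimension argument. Thus, for $H=K$, clusters satisfying (1) exist with $g(k)=O(\log k)$. Kwok et al. [KLL+13] bounded the conductance of a graph by $O(\ell\lambda_2/\sqrt{\lambda_\ell})$, and [KLL15] proved the analogue with the $\ell$-way conductance in the denominator.

**Techniques used here.** Lemma 4.1 is the step approximation of [KLL+13], restricted to the support of a function. Reducing the dimension of a spectral embedding before partitioning it at random comes from [LOT14]. We also use randomly shifted dyadic grids [Aro98], random cosine features [RR07], and a gluing of scales in the spirit of [KLMN05]. Our trimming step is the flow method of Lang and Rao [LR04]. Local search over disjoint sparse sets appears in [OT14].

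### 1.3 Summary of our main contributions

(i) We prove (1) with $g(k)=O(k)$. The algorithm returns exactly $k$ clusters from the $k$-th eigenvalue, for every cannot-link graph.

(ii) We show that linear growth is necessary, even when $G$ is a path. The logarithmic bound for $H=K$ therefore does not extend to constrained clustering.

## 2 Problem setup

### 2.1 The objective and its relaxation

Throughout, $G$ is connected, as in [CKC15], and $H$ is any graph on $V$. We set $\phi(S)=\infty$ if $\operatorname{cut}_H(S)=0$, and define
$$\Phi_k(G,H)=\min_{S_1,\dots,S_k\text{ disjoint}}\ \max_i\phi(S_i).$$
Following [CKC15], the clusters need not cover $V$.

Let $\lambda_k(G,H)$ be the least $\lambda\ge0$ such that $\mathcal E_G\le\lambda\mathcal E_H$ on some $k$-dimensional subspace of $\mathbb R^V$, or $\infty$ if there is none. These are the generalized eigenvalues in increasing order. The constant vector accounts for $\lambda_1=0$, and $\lambda_2>0$. Counting only nontrivial eigenvalues would make (1) weaker, so our upper bound covers that convention too.

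### 2.2 Multiway expansion of $G$

Let $d$ be the degree vector of $G$, and let $K_{uv}=d(u)d(v)/d(V)$ for $u\ne v$. Then $\operatorname{cut}_K(S)=d(S)d(\bar S)/d(V)$. For $2\le\ell\le n$, define $\sigma_\ell>0$ by
$$\sigma_\ell^2=\min_{\psi_1,\dots,\psi_\ell}\ \max_i\frac{\mathcal E_G(\psi_i)}{\|\psi_i\|_d^2},$$
where the $\psi_i$ are nonzero and have disjoint supports. Indicators of single vertices show that $\sigma_\ell\le1$. The following standard comparison is proved in Appendix A.

**Lemma 2.1.** *We have $\Phi_\ell(G,K)\le2\sqrt2\,\sigma_\ell$. The $\ell$-th smallest eigenvalue $\lambda_\ell(G)$ of the normalized Laplacian of $G$ is at most $2\sigma_\ell^2$.*

## 3 Summary of main results

**Theorem 3.1 (Upper bound).** *Let $2\le k,\ell\le n$ and suppose that $\lambda_k(G,H)<\infty$. There are disjoint sets $S_1,\dots,S_k$ with*
$$\max_i\phi(S_i)\lesssim(\ell+\log^2k)\,\frac{\lambda_k(G,H)}{\sigma_\ell}.$$
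*A randomized algorithm finds them with probability at least $2/3$, in time polynomial in $n$ and $\log(1/\sigma_\ell)$.*

**Theorem 3.2 (Lower bound).** *For all $k,\ell\ge2$ there are a path $G$ and a graph $H$ with $\lambda_k(G,H)<\infty$ and*
$$\Phi_k(G,H)\ge\frac\ell4\cdot\frac{\lambda_k(G,H)}{\Phi_\ell(G,K)}.$$

Taking $\ell=k$ in both theorems and applying Lemma 2.1 settles the conjecture.

**Corollary 3.3.** *Inequality (1) holds with $g(k)=Ck$ for an absolute constant $C$. It fails if $g(k)<k/4$.*

We add four remarks.

1. By Lemma 2.1, the denominator in Theorem 3.1 may be replaced by $\Phi_\ell(G,K)$ or by $\sqrt{\lambda_\ell(G)}$. The case $k=2$ recovers the inequalities of [KMP14, KLL+13, KLL15] quoted above, up to constants.

2. Conversely, $\lambda_{\lceil k/3\rceil+1}(G,H)\le4\Phi_k(G,H)$. To see this, take optimal sets and let $f=\sum_ic_i\mathbf 1_{S_i}/\sqrt{\operatorname{cut}_H(S_i)}$. Then $\mathcal E_G(f)\le2\Phi_k(G,H)\|c\|^2$. The form $c\mapsto\mathcal E_H(f)$ has trace $k$ and norm at most $2$, so at least $k/3$ of its eigenvalues are at least $1/2$. Adding the constants to the corresponding eigenspace proves the claim.

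3. A single stage of the algorithm, namely Proposition 5.2 with $D=1$ and $\Delta=k$, is deterministic. It gives the factor $O(\ell\log k)$.

4. The theorem applies to the SPONGE objective [CDGT19] for a signed graph with positive and negative parts $G^\pm$ and degrees $d^\pm$. Add a vertex $o$, joined to each $u$ with weight $\tau^-d^-(u)$ in $G^+$ and with weight $\tau^+d^+(u)$ in $G^-$. If the first enlarged graph is connected, compute $k+1$ clusters for the enlarged pair. At least $k$ of them avoid $o$, and their cut ratios are the SPONGE ratios.

The clusters can be made to cover $V$ by passing to a higher eigenvalue.

**Corollary 3.4 (Partitions).** *Let $k\ge2$, $2\le\ell\le n$ and $\lambda_{2k}(G,H)<\infty$. One can likewise compute a partition of $V$ into $k$ parts, each with ratio $\lesssim(\ell+\log^2k)\lambda_{2k}(G,H)/\sigma_\ell$.*

## 4 From cut inequalities to quadratic inequalities

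In this section we show that an inequality valid for all cuts yields a similar inequality for energies. Section 4.1 does this with a loss of order $\ell/\sigma_\ell$. Sections 4.2 and 4.3 show that discarding $D$ dimensions reduces the factor $\ell$ to roughly $1+\ell/D$.

Fix $\ell$ and any $0<\sigma\le\sigma_\ell$. For $W\subseteq V$, let $m(W)$ be the largest number of disjointly supported functions that vanish outside $W$ and satisfy $\mathcal E_G(\psi)<\sigma^2\|\psi\|_d^2$. By the definition of $\sigma_\ell$,
$$\sum_im(W_i)<\ell\quad\text{for disjoint sets }W_i.\tag{2}$$

### 4.1 Rounding a single function

**Lemma 4.1 (Step approximation).** *Let $f\ge0$, and let $m>m(\operatorname{supp}f)$ be an integer. There is a set $M\subset\mathbb R$ with $|M|\le3m$ and*
$$\sum_ud(u)\operatorname{dist}(f(u),M)^2\le4\mathcal E_G(f)/\sigma^2.$$

*Proof.* We may assume that $f$ is not constant. Put $\kappa=2\mathcal E_G(f)/(m\sigma^2)$ and $s_0=0$. Given $s_{i-1}$, let $s_i\in[s_{i-1},\max f]$ be the least value for which
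$$\psi_i=\big(\min\{f-s_{i-1},\,s_i-f\}\big)_+$$
has $\|\psi_i\|_d^2=\kappa$. If there is none, set $s_i=\max f$ and stop. In that case $\|\psi_i\|_d^2<\kappa$ by continuity.

The $\psi_i$ have disjoint supports inside $\operatorname{supp}f$. Also $\sum_i|\psi_i(u)-\psi_i(v)|\le|f(u)-f(v)|$, so their total energy is at most $\mathcal E_G(f)$. If $2m$ of them had squared norm $\kappa$, then $m$ of these would have energy at most $\mathcal E_G(f)/m<\sigma^2\kappa$, contrary to the choice of $m$.

Hence the process stops with at most $2m$ functions. For $M=\{s_0,s_1,\dots\}$, the sum in the statement equals $\sum_i\|\psi_i\|_d^2\le2m\kappa$. ∎

**Lemma 4.2.** *Let $J$ be a graph, $\mu\ge0$ a vertex weighting and $\alpha>0$. Suppose that every level set $T$ of $f$ satisfies*
$$\operatorname{cut}_J(T)\le\alpha\operatorname{cut}_G(T)+\mu(T).\tag{3}$$
*Then, with $m=1+m(\operatorname{supp}f)$,*
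$$\mathcal E_J(f)\le400\Big(\frac{m\alpha}{\sigma}\,\mathcal E_G(f)+\|f\|_\mu^2\Big).$$

*Proof.* First let $f\ge0$. Take $M$ from Lemma 4.1, and for $s\ge0$ put
$$\rho(s)=\operatorname{dist}(s,M),\qquad\gamma(s)=\min\{\rho(s),\,s/(3m)\}.$$
We integrate (3) for $T_s=\{f>s\}$ against $\gamma(s)\,ds$.

Let $0\le x<y$ and $z=y-x$. On the upper half of $[x,y]$ we have $s/(3m)\ge z/(6m)$. The set where $\rho<z/(24m)$ has length at most $z/4$. Thus $\int_x^y\gamma\ge z^2/(96m)$, and
$$\int\gamma(s)\operatorname{cut}_J(T_s)\,ds\ge\frac{\mathcal E_J(f)}{96m}.$$

Since $\rho$ is $1$-Lipschitz, we also have $\int_x^y\gamma\le z(\rho(x)+\rho(y)+z)/2$. Cauchy–Schwarz, Lemma 4.1 and $\sigma\le1$ give
$$\int\gamma(s)\operatorname{cut}_G(T_s)\,ds\le\frac12\sqrt{\mathcal E_G(f)}\sqrt{\frac{8\mathcal E_G(f)}{\sigma^2}}+\frac{\mathcal E_G(f)}2\le\frac{2\mathcal E_G(f)}\sigma.$$

Finally, $\int\gamma(s)\mu(T_s)\,ds\le\|f\|_\mu^2/(6m)$. These three bounds yield
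$$\mathcal E_J(f)\le192\,m\alpha\,\mathcal E_G(f)/\sigma+16\|f\|_\mu^2.$$
For general $f$, apply this to $f_+$ and $f_-$. Then use $\mathcal E_J(f)\le2\mathcal E_J(f_+)+2\mathcal E_J(f_-)$ and $\mathcal E_G(f_+)+\mathcal E_G(f_-)\le\mathcal E_G(f)$. ∎

The cap $s/(3m)$ keeps the coefficient of $\|f\|_\mu^2$ independent of $m$. Section 5 depends on this.

### 4.2 Localization for a pair of graphs

We need to cut a function off without flattening it along short edges. The next lemma, proved in Appendix B, does so at all scales simultaneously.

**Lemma 4.3 (Random cutoff).** *Let $F:V\to\mathbb R^D$ and $\delta:V\to[0,\infty)$. One can sample a function $\psi$, vanishing wherever $\delta$ does, such that for all $u,v$, with $r=\|F(u)-F(v)\|$,*
$$\tfrac1{128}\min\{\delta(u),r\}^2\le\mathbb E(\psi(u)-\psi(v))^2\le8(\delta(u)-\delta(v))^2+r^2.\tag{4}$$
*Moreover, for a standard Gaussian vector $\xi\in\mathbb R^D$ and all $u,v$,*
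$$|\psi(u)-\psi(v)|\le8|\delta(u)-\delta(v)|+2|\langle\xi,F(u)-F(v)\rangle|.\tag{5}$$

**Lemma 4.4 (Localization).** *Let $P,J$ be graphs, let $\mu\ge0$, and put $q(f)=\mathcal E_P(f)+\|f\|_\mu^2$. Suppose that $q(f)<\mathcal E_J(f)$ for all nonzero $f$ in a subspace of dimension $D\ge1$. Then there are at least $D/640$ disjointly supported functions $\psi$ with*
$$q(\psi)<C_1\log^3(2D)\,\mathcal E_J(\psi),$$
*where $C_1\ge4$ is absolute. They can be found in randomized polynomial time.*

*Proof.* If $D<640$, one nonzero function from the subspace suffices. Assume that $D\ge640$. Add a vertex $o$, joined in $P$ to each $u$ with weight $\mu(u)$, and extend the functions of the subspace by zero. Then $q=\mathcal E_P$ on functions vanishing at $o$. We construct at least $D/40$ functions on the enlarged vertex set, and discard the one, if any, that is nonzero at $o$.

**1. The embedding.** Let the coordinates of $F$ be an $\mathcal E_J$-orthonormal basis of the subspace. Then $\mathcal E_P(F)\le D$ and
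$$\sum_{\{u,v\}}J_{uv}(F(u)-F(v))(F(u)-F(v))^\top=I_D.\tag{6}$$
An *arc* is an ordered pair $x=(u,v)$ with $J_{uv}>0$ and $F(u)\ne F(v)$. Its *base* is $u_x=u$, its *length* is $r_x=\|F(u)-F(v)\|$, and its *mass* is $w_x=J_{uv}r_x^2$. The total mass is $2D$.

Call $x$ *far* from $Z\subset\mathbb R^D$ if $\operatorname{dist}(F(u_x),Z)>r_x/4$. We claim that
$$|Z|\le D/2\quad\Longrightarrow\quad\text{the arcs far from $Z$ have mass at least }D/4.\tag{7}$$
Let $\Pi$ be the projection onto the orthogonal complement of $\operatorname{span}Z$. By (6),
$$\sum_{\{u,v\}}J_{uv}\|\Pi(F(u)-F(v))\|^2\ge D/2.$$
If neither arc of an edge is far, then $\Pi$ shrinks that edge by a factor of at least $2$. Such edges contribute at most $D/4$ to the sum, which proves (7).

**2. A random family of cubes.** Put $p=\lceil2\log_2D\rceil$ and $X=\Gamma F$, where $\Gamma$ is a $p\times D$ matrix of independent standard Gaussians. Let $s_x$ be the power of two in $(r_x/16,r_x/8]$. Shift all half-open dyadic grids of $\mathbb R^p$ by one uniform vector in $[0,\max_xs_x)^p$. Let $Q_x$ be the cube of side $s_x$ containing $X(u_x)$. Any two of these cubes are nested or disjoint.

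Call $x$ *padded* if $X(u_x)$ is at distance at least $s_x/(1000p)$ from the complement of $Q_x$. This fails with probability at most $1/500$.

Say that an ordered pair of arcs $(x,y)$ *collides* if $X(u_y)\in Q_x$ although $z=F(u_x)-F(u_y)$ has norm greater than $r_x/4$. A collision forces $\|\Gamma z\|_\infty\le\|z\|/2$, which has probability at most $2^{-p}\le D^{-2}$.

By Markov's inequality, the following hold together with probability at least $0.7$:

- the arcs that are not padded have mass at most $D/16$;
- the sum of $w_xw_y$ over colliding pairs is at most $40$;
- $\mathcal E_P(X)+\mathcal E_J(X)\le20pD$.

Fix such an outcome.

**3. Disjoint groups of cubes.** From now on consider only the cubes of padded arcs. The *load* of such a cube $Q$ is the total mass of the padded arcs $x$ with $Q_x\subseteq Q$. Call $Q$ *heavy* if its load is at least $1$, and *light* otherwise. We find $N\ge D/20$ groups of cubes, each of total load at least $1$, such that all the cubes used are pairwise disjoint.

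If there are more than $D/2$ minimal heavy cubes, each forms a group.

Otherwise, for each minimal heavy cube, choose one of the arcs $y$ counted in its load, with probability proportional to mass. This probability is at most $w_y$. Let $Z$ consist of the chosen points $F(u_y)$. If $x$ is padded and $Q_x$ is heavy, fix a minimal heavy cube inside $Q_x$. Then $x$ can be far from $Z$ only if $(x,y)$ collides for the arc $y$ chosen in that cube. The expected mass of such far arcs is therefore at most $40$.

By (7), the padded arcs with light cubes have mass at least $D/4-D/16-40\ge D/8$. So the maximal light cubes, which are disjoint, have total load at least $D/8$. Collect them greedily into groups with loads in $[1,2)$. This gives at least $(D/8-1)/2\ge D/20$ groups.

**4. The functions.** Let $\delta_i(u)$ be the maximum of $\operatorname{dist}(X(u),\mathbb R^p\setminus Q)$ over the cubes $Q$ of group $i$. The $\delta_i$ have disjoint supports, and $|\delta_i(u)-\delta_i(v)|\le\|X(u)-X(v)\|$. Sample $\psi_i$ by applying Lemma 4.3 to $F$ and $\delta_i$.

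Every arc counted in the load of group $i$ has $\delta_i(u_x)\ge r_x/(16000p)$. Hence (4) gives $\mathbb E\,\mathcal E_J(\psi_i)\gtrsim p^{-2}$. Each edge meets at most two supports, so (4) also gives
$$\sum_i\mathbb E\,\mathcal E_P(\psi_i)\le16\,\mathcal E_P(X)+2\,\mathcal E_P(F)\lesssim pD.$$
At least $N/2\ge D/40$ indices thus have $\mathbb E\,\mathcal E_P(\psi_i)\lesssim p$. For these indices and a large absolute constant $C$, the variable
$$Y_i=\mathcal E_J(\psi_i)-\frac{\mathcal E_P(\psi_i)}{Cp^3}$$
has mean $\gtrsim p^{-2}$. Any outcome with $Y_i>0$ is a function of the required kind.

It remains to bound the running time. By (5) and (6), $Y_i\le128\,\mathcal E_J(X)+8\|\xi\|^2$, so $\mathbb E(Y_i)_+^2\lesssim p^2D^2$. Cauchy–Schwarz gives $\mathbb P(Y_i>0)\gtrsim p^{-6}D^{-2}$, and polynomially many samples suffice. ∎

### 4.3 Rounding a subspace

Put $\beta(D)=400\cdot640\,C_1\log^3(2D)$, and note that $\beta(D)\ge1$.

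**Proposition 4.5.** *Let $J,\mu,\alpha$ be as in Lemma 4.2. Suppose that the quadratic form*
$$\mathcal E_J(f)-\beta(D)\Big[\Big(1+\frac\ell D\Big)\frac\alpha\sigma\,\mathcal E_G(f)+\|f\|_\mu^2\Big]$$
*has at least $D$ positive eigenvalues. Then a set $T$ violating (3) exists and can be found in randomized polynomial time.*

*Proof.* Apply Lemma 4.4 with $q$ equal to the subtracted term. It gives at least $D/640$ disjointly supported functions, for each of which $\mathcal E_J$ exceeds $400\cdot640$ times the bracket. By (2), one of them satisfies $1+m(\operatorname{supp}\psi)\le640(1+\ell/D)$. This function violates the conclusion of Lemma 4.2, so one of its level sets violates (3). To find it, test the level sets of all the functions. ∎

## 5 Analysis of the local search

The algorithm maintains a family of disjoint sets and improves it by two kinds of moves. Section 5.1 shows that a cut giving no move satisfies two inequalities of the form (3). Section 5.2 deduces that moves can be found until the family is large. Section 5.3 combines several such stages. We write $\lambda=\lambda_k(G,H)$.

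### 5.1 Trimming, splitting and insertion

Call a set $S$ of finite ratio *trimmed* if
$$\operatorname{cut}_G(A)\ge\phi(S)\,H(A,\bar S)\quad\text{for all }A\subseteq S.\tag{8}$$
The right side is additive in $A$, so one minimum-cut computation finds a violating set if there is one. Such a set is a proper subset of $S$. It has $\phi(A)<\phi(S)$, because $\operatorname{cut}_H(A)\ge H(A,\bar S)$. Thus at most $n$ replacements turn $S$ into a trimmed subset without increasing its ratio.

If $S$ is trimmed and $S=A\sqcup B$, then (8) applied to $B$ gives
$$\operatorname{cut}_G(A)=\operatorname{cut}_G(S)+2G(A,B)-\operatorname{cut}_G(B)\le\phi(S)H(A,\bar S)+2G(A,B).\tag{9}$$

Fix $\theta\ge a>0$ and a family of disjoint trimmed sets. A member is *low* if its ratio is at most $2\theta$, and *high* otherwise. We allow the following moves, and trim the new sets after each.

- **Split.** Replace a low set $S$ by two sets that partition it, each of ratio at most $\phi(S)+a/2$.
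- **Insert.** Delete all high sets, and add a set of ratio at most $\theta$ that is disjoint from the low sets.

Let $S_1,\dots,S_t$ be the low sets. Define $\nu_i(u)=H(\{u\},\bar S_i)$ for $u\in S_i$, and $\nu_i(u)=0$ elsewhere. Put $\nu=\sum_i\nu_i$. Let $J$ be the graph with weights $J_{uv}=\sum_i\nu_i(u)\nu_i(v)/\nu_i(V)$ for $u\ne v$. If $\bar f_i$ denotes the $\nu_i$-weighted mean of $f$, then
$$\mathcal E_J(f)=\sum_i\|f-\bar f_i\|_{\nu_i}^2,\qquad\operatorname{cut}_J(T)\le\sum_i\min\{\nu_i(T),\nu_i(\bar T)\}.\tag{10}$$

**Lemma 5.1.** *Let $T\subseteq V$. Suppose that no low set $S_i$ can be split into $S_i\cap T$ and $S_i\setminus T$, and that $T'=T\setminus\bigcup_{i\le t}S_i$ cannot be inserted. Then*
$$\operatorname{cut}_J(T)\le\frac5a\operatorname{cut}_G(T),\qquad\operatorname{cut}_H(T)\le\frac5a\operatorname{cut}_G(T)+3\nu(T).\tag{11}$$

*Proof.* Put $A_i=S_i\cap T$, $B_i=S_i\setminus T$, $x_i=G(A_i,B_i)$ and $y_i=H(A_i,B_i)$. Then $\operatorname{cut}_H(A_i)=\nu_i(T)+y_i$ and $\operatorname{cut}_H(B_i)=\nu_i(\bar T)+y_i$. If both exceeded $4x_i/a$, then by (9) both sets would have ratio at most $\phi(S_i)+a/2$. Therefore
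$$\min\{\nu_i(T),\nu_i(\bar T)\}+y_i\le4x_i/a.\tag{12}$$
Since $\sum_ix_i\le\operatorname{cut}_G(T)$, the first inequality follows from (10).

The edges of $G$ from $T'$ to $\bar T$ weigh at most $\operatorname{cut}_G(T)-\sum_ix_i$. By (9), those from $T'$ to $A_i$ weigh at most $\operatorname{cut}_G(A_i)-x_i\le2\theta\nu_i(T)+x_i$. Hence $\operatorname{cut}_G(T')\le\operatorname{cut}_G(T)+2\theta\nu(T)$.

Since $T'$ cannot be inserted, $\operatorname{cut}_H(T')\le\operatorname{cut}_G(T')/\theta$. Using (12) to bound $\sum_iy_i$, we obtain
$$\operatorname{cut}_H(T)\le\operatorname{cut}_H(T')+\sum_i\operatorname{cut}_H(A_i)\le\Big(\frac1\theta+\frac4a\Big)\operatorname{cut}_G(T)+3\nu(T).$$
The second inequality follows because $\theta\ge a$. ∎

### 5.2 One stage of the algorithm

**Proposition 5.2.** *Let $D,\Delta\ge1$ be integers, and let*
$$a=a(D):=40\,\beta(D)^2\Big(1+\frac\ell D\Big)\frac\lambda\sigma,\qquad\theta\ge a\log(4\Delta).$$
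*Given at least $k-\Delta$ disjoint sets of ratio at most $\theta$, one can find in randomized polynomial time at least $k-2D$ disjoint sets of ratio at most $3\theta$. If $D=1$, one can find $k$ such sets.*

*Proof.* Trim the given sets. Then make moves for as long as the family has fewer than $k$ members and the number $t$ of low sets satisfies
$$\max\{t,1\}+2(D-1)<k.\tag{13}$$
All ratios remain at most $2\theta+a/2\le3\theta$. If (13) fails, then $t\ge k-2D$. For $D=1$, it cannot fail while $t<k$. It therefore suffices to show that a move can always be found and that few moves occur.

**1. Finding a move.** Write $\beta=\beta(D)$ and $\eta=5(1+\ell/D)/(a\sigma)$. Consider the forms
$$q_1(f)=\mathcal E_J(f)-\beta\eta\,\mathcal E_G(f),\qquad q_2(f)=\mathcal E_H(f)-\beta\big(\eta\,\mathcal E_G(f)+3\|f\|_\nu^2\big).$$
If either has at least $D$ positive eigenvalues, Proposition 4.5 finds a set violating (11). By Lemma 5.1, this set supplies a move.

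Suppose that neither does. Then each form is nonpositive on a subspace of codimension at most $D-1$. Let $U$ be a $k$-dimensional space on which $\mathcal E_G\le\lambda\mathcal E_H$. By (13), some nonzero $f\in U$ lies in both subspaces and satisfies $\bar f_1=\dots=\bar f_t=0$. If $t=0$, we impose $\sum_uf(u)=0$ instead.

In either case $f$ is not constant, so $\mathcal E_G(f)>0$. By (10), $\|f\|_\nu^2=\mathcal E_J(f)\le\beta\eta\,\mathcal E_G(f)$. Consequently
$$\mathcal E_H(f)\le(\beta+3\beta^2)\eta\,\mathcal E_G(f)\le\frac{\mathcal E_G(f)}{2\lambda},$$
which contradicts $f\in U$.

**2. Counting the moves.** Give each member the weight
$$h(S)=\exp\big(-(\phi(S)-\theta)_+/a\big)\le1,$$
and let $\Psi$ be the total weight. Initially $\Psi\ge k-\Delta$. We show by induction that $\Psi$ never decreases.

Trimming cannot lower a weight. A split replaces $h(S)$ by at least $2e^{-1/2}h(S)>h(S)$.

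Just before an insertion, the family has fewer than $k$ members and $\Psi\ge k-\Delta$. Hence $\sum_S(1-h(S))\le\Delta$. Each high set has weight at most $e^{-\theta/a}\le1/(4\Delta)$. There are thus at most $4\Delta/3$ high sets, and their total weight is at most $1/3$. The inserted set has weight $1$, so $\Psi$ rises by at least $2/3$.

Since $0\le\Psi\le k$, there are at most $3k/2$ insertions. Each split adds a member, so at most $k$ splits occur in a row. The stage ends after $O(k^2)$ moves. ∎

### 5.3 Proof of Theorem 3.1

A stage pays a factor $\log(4\Delta)$ when $\Delta$ sets are missing, but divides $\ell$ by $D$ when $2D$ sets may remain missing. We balance these two effects.

Fix an absolute constant $\Delta_*$ such that $2\lceil\log^2(4\Delta)\rceil\le\sqrt\Delta$ for all $\Delta>\Delta_*$. Put $\Delta_0=k$. While $\Delta_j>\Delta_*$, set
$$D_j=\lceil\log^2(4\Delta_j)\rceil,\qquad\Delta_{j+1}=2D_j.$$
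Let $r$ be the first index with $\Delta_r\le\Delta_*$, and set $D_r=1$.

Starting from the empty family, apply Proposition 5.2 for $j=0,\dots,r$, with parameters $D_j$, $\Delta_j$ and
$$\theta_j=\max\{3\theta_{j-1},\ a(D_j)\log(4\Delta_j)\},\qquad\theta_{-1}=0.$$
The output of each stage is a valid input to the next. The last stage returns $k$ disjoint sets of ratio at most
$$3\theta_r=\max_{0\le j\le r}3^{r-j+1}a(D_j)\log(4\Delta_j).\tag{14}$$

The term $j=r$ is $\lesssim\ell\lambda/\sigma$. Now let $j<r$. Since $\Delta_{i+1}\le\sqrt{\Delta_i}$ and $\Delta_r\ge2$, we have $2^{r-j-1}\le\log_2(2D_j)$. It follows that
$$3^{r-j}\beta(D_j)^2\lesssim\log^8(2D_j)\lesssim\sqrt{D_j}.$$
Also $\log(4\Delta_j)\le\sqrt{D_j}$. The $j$-th term of (14) is therefore $\lesssim(D_j+\ell)\lambda/\sigma$, where $D_j\le D_0\lesssim\log^2k$. Taking $\sigma=\sigma_\ell$ proves the inequality.

The algorithm does not need to know $\sigma_\ell$. It tries $\sigma=1,\frac12,\frac14,\dots$, and abandons a run if a search for a move fails. A completed run satisfies (14) for the value of $\sigma$ it used. The first guess with $\sigma\le\sigma_\ell$ exceeds $\sigma_\ell/2$. That run makes polynomially many searches, each with a checkable output, so repeating each search polynomially often makes the run succeed with probability at least $2/3$. ∎

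## 6 Optimality and partitions

### 6.1 Proof of Theorem 3.2

Let $G$ be the unit-weight path on $1,\dots,n$, where $n=2\max\{k,\ell\}$, and put $L=n-k+1\ge n/2$. Let $H$ consist of the unit edges $\{i,i+1\}$ for $1\le i\le k-2$, together with the edge $\{k-1,n\}$ of weight $1/L$.

The functions that are affine on $\{k-1,\dots,n\}$ form a $k$-dimensional space on which $\mathcal E_G=\mathcal E_H$. Hence $\lambda_k(G,H)\le1$.

Exactly $k$ vertices meet edges of $H$. Among $k$ disjoint sets of finite ratio, each must contain exactly one of these vertices. The set containing $n$ has cut $1/L$ in $H$ and cut at least $1$ in $G$. Thus $\Phi_k(G,H)\ge L\ge n/2$.

Finally, among any $\ell$ disjoint nonempty sets, one has $\operatorname{cut}_K(S)\le d(S)\le2n/\ell$, while $\operatorname{cut}_G(S)\ge1$. So $\Phi_\ell(G,K)\ge\ell/(2n)$, and $\Phi_k(G,H)\,\Phi_\ell(G,K)\ge\ell/4$. ∎

### 6.2 Proof of Corollary 3.4

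Take $2k$ sets from Theorem 3.1, ordered by increasing cut in $H$, and let $\varphi$ be their largest ratio. Keep $S_1,\dots,S_{k-2}$ as parts, and let $W$ be their union. Call the other $k+2$ sets *large*, and let $b$ be the sum of their cuts in $H$. Any union of the $2k$ sets, or its complement, has cut at most $2\varphi b$ in $G$. It remains to divide $\bar W$ into two parts.

Suppose first that the large sets send $H$-weight at least $b/2$ to $W$. Use the one that sends the least as a part. The rest of $\bar W$ has cut at least $b/4$ in $H$.

Otherwise, regard the large sets and the set of uncovered vertices as blocks. The edges of $H$ between different blocks weigh at least $b/4$. A greedy two-colouring of the blocks cuts at least half of this weight, so both colour classes have cut at least $b/8$ in $H$.

In both cases every part has ratio at most $16\varphi$. ∎

## 7 Concluding remarks and future research directions

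We have shown that the $k$-th generalized eigenvalue of a pair of Laplacians yields $k$ disjoint clusters as conjectured in [CKC15], and that the best factor in (1) is $\Theta(k)$. Theorem 3.1 is optimal up to a constant whenever $\ell\ge\log^2k$. We have not determined the best dependence on $k$ for smaller $\ell$.

Our algorithm solves a sequence of eigenproblems and minimum-cut problems. The analysis does not cover the heuristic of [CKC15], which runs $k$-means on a single embedding. It would be useful to know whether a nearly linear time method attains (1), and whether $\lambda_{2k}$ can be replaced by $\lambda_k$ in Corollary 3.4 when $\ell=k$.

## Appendix A. Proof of Lemma 2.1

Let $\psi_1,\dots,\psi_\ell$ attain $\sigma_\ell$. Each edge meets at most two supports, so
$$\mathcal E_G\Big(\sum_ic_i\psi_i\Big)\le2\sum_ic_i^2\,\mathcal E_G(\psi_i)\le2\sigma_\ell^2\Big\|\sum_ic_i\psi_i\Big\|_d^2.$$
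The eigenvalue bound follows from the min-max principle.

We use the following standard form of Cheeger's inequality (see [LOT14]): the support of any nonzero $\psi$ contains a nonempty set $S$ with
$$\operatorname{cut}_G(S)/d(S)\le\sqrt{2\mathcal E_G(\psi)/\|\psi\|_d^2}.$$
It gives disjoint nonempty sets $S_1,\dots,S_\ell$ with $\operatorname{cut}_G(S_i)\le\sqrt2\,\sigma_\ell\,d(S_i)$. If $d(S_i)\le d(V)/2$, then $\operatorname{cut}_K(S_i)\ge d(S_i)/2$, so the ratio of $S_i$ for the pair $(G,K)$ is at most $2\sqrt2\,\sigma_\ell$.

At most one set has larger volume. Replace it by $\bar W$, where $W$ is the union of the others. Then $d(W)\le d(V)/2$ and $\operatorname{cut}_G(W)\le\sqrt2\,\sigma_\ell\,d(W)$, and $\bar W$ has the same ratio as $W$. ∎

## Appendix B. Proof of Lemma 4.3

For $j\in\mathbb Z$, let $b_j$ vanish outside $(2^{j-1},2^{j+1})$, equal $2^j$ at $2^j$, and be linear on $[2^{j-1},2^j]$ and on $[2^j,2^{j+1}]$. Each $b_j$ is $2$-Lipschitz. At any $s\ge0$, at most two of them are nonzero, and $\sum_jb_j(s)=s$.

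Take a standard Gaussian $\xi\in\mathbb R^D$ and uniform phases $\omega_j\in[0,2\pi)$, all independent. Define
$$\psi(u)=\sum_jb_j(\delta(u))\cos\big(2^{-j}\langle\xi,F(u)\rangle+\omega_j\big).$$
At most $2|V|$ indices $j$ occur. Inequality (5) follows from the Lipschitz bound and $b_j\le2^j$.

Write $s=\delta(u)$ and $t=\delta(v)$. Averaging first over the phases and then over $\xi$ gives
$$\mathbb E(\psi(u)-\psi(v))^2=\frac12\sum_j\big(b_j(s)-b_j(t)\big)^2+\sum_jb_j(s)b_j(t)\Big(1-e^{-r^2/(2\cdot4^j)}\Big).$$
The first sum has at most four nonzero summands, so the first term is at most $8(s-t)^2$. The second sum has at most two nonzero summands, each at most $r^2/2$. This proves the upper bound in (4).

For the lower bound, assume that $s>0$ and choose $j$ with $b_j(s)\ge s/2$. Then $2^j<2s$. If $b_j(t)\le s/4$, the first term is at least $s^2/32$. Otherwise the second term is at least
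$$\frac{s^2}8\Big(1-e^{-r^2/(8s^2)}\Big)\ge\frac{\min\{s,r\}^2}{128},$$
where we used $1-e^{-z}\ge\frac12\min\{1,z\}$ for $z\ge0$. ∎
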